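# An almost sure constraint qualification for composed convex functions in infinite dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Key words** Composed convex functions, constraint qualifications, Lagrange multipliers, random perturbations, Gaussian measures
**MSC (2020)** Primary: 46N10; Secondary: 49N15, 60B11, 90C25, 90C31

We study the composed convex function $f+g\circ(h+y)$ in separable Fréchet spaces, without assuming any constraint qualification. The perturbation $y=\sigma\xi$ is a multiple of a random series with independent, symmetric and atomless coefficients. We show that the range space of $h$ can be replaced by one non-random, continuously embedded Fréchet space that contains $\xi$ almost surely and has the following property. For every noise level $\sigma>0$ but at most one, the problem is almost surely either infeasible or satisfies the classical interior-point condition in that space. In the latter case the exact conjugate and subdifferential formulae hold, with multipliers in the dual of the new space. For Gaussian noise with a log-uniformly distributed level we bound the probability of being close to infeasibility, and the expected Cameron–Martin seminorm of the multipliers on each bounded range of optimal values. The constants depend neither on the problem nor on the dimension, and they are optimal up to an absolute factor.

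## 1 Introduction

Let $f$ be convex, $g$ convex and $K$-increasing, and $h$ a $K$-convex function with values in a space $Y$ ordered by a cone $K$. The formulae for the conjugate and the subdifferential of $f+g\circ h$ contain both Lagrange and Fenchel duality. They hold under interior-point conditions on the set $D=\operatorname{dom}(g)-h(\operatorname{dom}(f)\cap\operatorname{dom}(h))$, see Combari, Laghdir and Thibault [10] and Zălinescu [21]. In infinite dimensions these conditions often fail, because cones such as $L^p_+$, $p<\infty$, have no interior points. This led to the quasi relative interior of Borwein and Lewis [4] and to closedness conditions. Boţ, Grad and Wanka [6] found a closedness condition $(CQ)$ that is equivalent to the conjugate formula, assuming only that $h$ has a closed $K$-epigraph (see also [7]).

Since $(CQ)$ cannot be weakened, it is natural to ask how often the formulae are true. Replace $h$ by $h+y$, so that $D$ is the set of feasible perturbations $y$. If $Y$ is finite dimensional, almost every point of $D$ is interior, and no constraint qualification has to be checked for a typical $y$. In infinite dimensions every point of $D$ may be a boundary point. For a fixed objective with a proper lower-semicontinuous value function on a Banach space, the Brøndsted–Rockafellar theorem [8] gives multipliers for a dense set of feasible $y$. Such sets can be of first category, as Araujo and Monteiro [1] showed for equilibrium prices, and they can have probability zero (Example 4.5).

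Our main result, Theorem 4.2, recovers the finite dimensional principle in separable Fréchet spaces. Let $y=\sigma\xi$, where $\xi$ is a random series with independent, symmetric and atomless coefficients. Every centered Gaussian law is of this kind. Then there is a single Fréchet space $E\subseteq Y$ of full measure in which almost every feasible problem satisfies the interior-point condition, for all $\sigma$ except at most one critical value. The function $f+g\circ(h+y)$ is not changed, but the multipliers belong to $E^*$ instead of $Y^*$. Examples show that the change of space, the critical value and each of the three assumptions on the noise are needed. The construction is suggested by the hypothesis of [6]: shrinking the range space may destroy the lower semicontinuity of $h$, whereas the $K$-epigraph stays closed over $\operatorname{dom}(f)$.

Theorem 5.3 is a quantitative version for Gaussian noise, with $\log\sigma$ uniformly distributed on an interval of length $L$. It estimates the distance to infeasibility and the multipliers, in the Cameron–Martin norm and its dual seminorm, with the constant $\sqrt{2/\pi}+L^{-1/2}$. For fixed $\sigma$ and $Y=\mathbb R^m$ such estimates are governed by the largest Gaussian perimeter of a convex set. This is of order $m^{1/4}$ by Ball [2] and Nazarov [17], a bound used in smoothed analysis in [11], and it is infinite in infinite dimensions [9]. Other measures are treated by Livshyts [15]. Thus randomizing one scalar removes the dependence on the dimension. We know of no earlier result of either type for general convex problems.

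Several ingredients have precedents. The algebraic part of Section 3 is facial reduction in the sense of Borwein and Wolkowicz [5]. In $\mathbb R^m$ our subspace is the one used by Scott [19] for a qualification-free calculus. The critical level is related to the fact that a Gaussian supremum has at most one atom (Tsirelson [20]; Hoffmann-Jørgensen, Shepp and Dudley [12]). The estimate by outer normals in Lemma 5.1 is Nazarov's [17], and Nadimpalli and Pascale [16] compare the Gaussian perimeter with the derivative of the measure under dilation.

After the preliminaries, Section 3 describes the change of range space. Section 4 contains the main theorem and Section 5 the estimates. The last section treats cone constraints and Fenchel duality.

## 2 Preliminaries

Let $X$ and $Y$ be separated locally convex spaces and $K\subseteq Y$ a non-empty closed convex cone, with dual cone $K^*$ and induced order $\le_K$. We add a greatest element $\infty$ to $Y$. A function $h:X\to Y\cup\{\infty\}$ is *$K$-convex*, respectively *$K$-epi-closed*, if
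$$\operatorname{epi}_K(h)=\{(x,w)\in X\times Y: w\in h(x)+K\}$$
is convex, respectively closed. For a linear functional $\lambda$, the function $(\lambda h)$ equals $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}(h)=h^{-1}(Y)$ and $+\infty$ elsewhere.

Throughout the paper $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ are proper, convex and lower-semicontinuous, $g$ is $K$-increasing with $g(\infty)=+\infty$, and $h$ is $K$-convex and $K$-epi-closed. We assume that $C=\operatorname{dom}(f)\cap\operatorname{dom}(h)$ is non-empty. For $y\in Y$ and $p\in X^*$ put
$$\varphi_y=f+g\circ(h+y),\qquad v_p(y)=\inf_{x\in X}[\varphi_y(x)-\langle p,x\rangle]=-\varphi_y^*(p).$$
The function $\varphi_y$ is proper exactly when $y\in D=\operatorname{dom}(g)-h(C)$. Such $y$ are called *feasible*.

In $Z=X\times Y\times Y\times\mathbb R^2$ consider the closed convex set
$$M=\{(x,w,z,r,s): f(x)\le r,\ (x,w)\in\operatorname{epi}_K(h),\ g(z)\le s\}$$
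and the continuous linear mappings $T(x,w,z,r,s)=z-w$ and $\ell_p(x,w,z,r,s)=r+s-\langle p,x\rangle$. Since $g$ is $K$-increasing,
$$D=D-K=T(M),\qquad v_p(y)=\inf\{\ell_p(m):m\in M,\ Tm=y\}.\tag{2.1}$$
In particular $D$ and $v_p$ are convex.

We recall from [21] that a convex function which is finite at a point and bounded above near it is proper, and is continuous and subdifferentiable at that point. Its directional derivative there is the support function of its subdifferential.

A subset of a separable Fréchet space is *analytic* if it is empty or a continuous image of a Polish space. This class is stable under countable unions and intersections, products and continuous images, and its members are universally measurable [13]. When $X$ and $Y$ are separable Fréchet spaces, (2.1) shows that $D$ and the sets $\{v_p<t\}$ are analytic. All probability spaces are taken to be complete.

**Definition 2.1** Let $Y$ be a separable Fréchet space. An *admissible noise* is an almost surely convergent series $\xi=\sum_{i\ge1}\xi_ie_i$, where $e_i\in Y$ and the real random variables $\xi_i$ are independent, symmetric and have no atoms. It is *Gaussian* if the $\xi_i$ are standard normal.

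Every centered Gaussian measure on $Y$ is the law of such a series, the non-zero $e_i$ forming an orthonormal basis of its Cameron–Martin space [3]. We write
$$F=\operatorname{span}\{e_i:i\ge1\},\qquad J_na=\sum_{i\le n}a_ie_i\quad(a\in\mathbb R^n),\qquad \xi^{>n}=\sum_{i>n}\xi_ie_i .$$

Two classical results on Gaussian measures are used in Section 5. By Fernique's theorem, a measurable seminorm that is finite almost everywhere is integrable [3]. By Sudakov's theorem, an almost surely bounded centered Gaussian sequence is relatively compact in $L^2$ [14].

## 3 Restricting the range space

For $b\in D$ let $Q_b=\mathbb R_+(D-b)$, which is a convex cone, and let
$$E_b=Q_b\cap(-Q_b)=\{u\in Y: b\pm\varepsilon u\in D\text{ for some }\varepsilon>0\}.$$
Within this section we fix $b\in D$ with $b\in E_b$ and write $E=E_b$. For instance, one may take $b=0$ whenever $0\in D$. Choose $x_0\in\operatorname{dom}(\varphi_b)$ and put
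$$w_0=h(x_0),\qquad z_0=w_0+b,\qquad m_0=(x_0,w_0,z_0,f(x_0),g(z_0))\in M .$$
For an open absolutely convex neighborhood $U$ of zero in $Z$ let
$$S_U=T\big((M-m_0)\cap U\big)\cap\Big(-T\big((M-m_0)\cap U\big)\Big).$$

**Lemma 3.1** *The positive multiples of the sets $S_U$ form a base of neighborhoods of zero for a locally convex topology on $E$, finer than the one induced by $Y$. If $X$ and $Y$ are Fréchet (Banach) spaces, then so is $E$.*

*Proof.* The sets $S_U$ are absolutely convex subsets of $E$, directed by inclusion. If $b\pm\varepsilon u=Tm_\pm$ with $m_\pm\in M$, then $t(m_\pm-m_0)\in(M-m_0)\cap U$ for small $t>0$. So $S_U$ is absorbing in $E$. Together with $S_U\subseteq T(U)$ this gives the first assertion. If $Z$ is normed with open unit ball $U$, then $S_{tU}\supseteq tS_U$ for $0<t\le1$, so $E$ is normable.

Let $Z$ be a Fréchet space, with a base $(U_n)$ of such neighborhoods satisfying $\operatorname{cl}(U_{n+1})\subseteq U_n$. The sets $2^{-n}S_{U_n}$ form a base in $E$. It suffices to show that $\sum u_n$ converges in $E$ whenever $u_n\in2^{-n}S_{U_n}$. Write $\pm u_n=2^{-n}Td_n^\pm$ with $d_n^\pm\in(M-m_0)\cap U_n$. The series $\sum_{n>k}2^{k-n}d_n^\pm$ converge in $Z$ to points of $(M-m_0)\cap U_k$, because $M$ is closed and convex. Hence $\sum u_n$ converges in $Y$ and $\sum_{n>k}u_n\in2^{-k}S_{U_k}$ for every $k$. This is convergence in $E$. □

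From now on $E$ carries this topology. The *reduced data* are
$$K_E=K\cap E,\qquad g_E(u)=g(w_0+u)\quad(u\in E),\qquad h_E(x)=\begin{cases}h(x)-w_0,&\text{if }x\in C,\ h(x)-w_0\in E,\\ \infty,&\text{otherwise.}\end{cases}$$
The cone $K_E$ is closed in $E$, and $g_E$ is proper, convex, lower-semicontinuous and $K_E$-increasing.

**Proposition 3.2** (a) *The function $h_E$ is $K_E$-convex, and its $K_E$-epigraph is closed in $\operatorname{dom}(f)\times E$.*

(b) *For every $y\in E$ one has $\varphi_y=f+g_E\circ(h_E+y)$. Consequently $\operatorname{dom}(g_E)-h_E(\operatorname{dom}(h_E))=D\cap E$.*

*Proof.* For $x\in C$, $k\in K$ and $z\in\operatorname{dom}(g)$ we have
$$z-h(x)-k-b=(z-z_0)+(w_0-h(x))+(-k).$$
Each of the three summands lies in $D-b\subseteq Q_b$. If a sum of elements of $Q_b$ lies in $E$, then so does each of them. As $b\in E$, we obtain
$$z-h(x)-k\in E\ \Longrightarrow\ h(x)-w_0\in E\ \text{ and }\ k\in E.\tag{3.1}$$
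With $z=z_0$ this yields
$$\operatorname{epi}_{K_E}(h_E)=\{(x,u)\in\operatorname{dom}(f)\times E:(x,w_0+u)\in\operatorname{epi}_K(h)\},$$
which proves (a). If $y\in E$ and $x\in\operatorname{dom}(\varphi_y)$, then (3.1) with $z=h(x)+y$ and $k=0$ gives $x\in\operatorname{dom}(h_E)$. So the two functions in (b) are both $+\infty$ outside $\operatorname{dom}(h_E)$. On this set they agree by definition. □

Let
$$I=\{y\in E: y+\varepsilon(y-b)\in D\text{ for some }\varepsilon>0\}.$$

**Proposition 3.3** *The set $I$ contains $b$ and is the interior of $D\cap E$ in $E$. Let $y\in I$. For every $p\in X^*$,*
$$\varphi_y^*(p)=\min_{\lambda\in K_E^*}\big\{g_E^*(\lambda)-\langle\lambda,y\rangle+(f+(\lambda h_E))^*(p)\big\},\tag{3.2}$$
*where $K_E^*\subseteq E^*$. If this value is finite, the set of minimizers is $\partial(v_p|_E)(y)$. For every $x\in\operatorname{dom}(\varphi_y)$,*
$$\partial\varphi_y(x)=\bigcup_{\lambda\in\partial g_E(h_E(x)+y)}\partial(f+(\lambda h_E))(x).\tag{3.3}$$

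*Proof.* Clearly $I$ contains $b$ and every interior point of $D\cap E$. Given $p$, choose $U$ such that $\ell_p$ is bounded on $m_0+U$. By (2.1), $v_p$ is bounded above on $b+S_U$. A point $y\in I$ can be written as $(1-t)y'+tb$ with $y'\in D\cap E$ and $0<t<1$. By convexity $v_p$ is bounded above on $y+tS_U$. In particular $y$ is interior to $D\cap E$.

Proposition 3.2(b) and the substitution $u=h_E(x)+y'$ give, for $\lambda\in E^*$,
$$(v_p|_E)^*(\lambda)=\sup_{\substack{x\in\operatorname{dom}(h_E),\\ y'\in E}}\{\langle\lambda,y'\rangle+\langle p,x\rangle-\varphi_{y'}(x)\}=g_E^*(\lambda)+(f+(\lambda h_E))^*(p).\tag{3.4}$$
Denote by $\Delta(\lambda)$ the expression minimized in (3.2). It equals $+\infty$ for $\lambda\notin K_E^*$, since $g_E$ is $K_E$-increasing. By (3.4) and the Young–Fenchel inequality, $\Delta\ge-v_p(y)=\varphi_y^*(p)$. This proves (3.2) if $v_p(y)=-\infty$. Otherwise $v_p|_E$ is subdifferentiable at $y$, and equality holds exactly for its subgradients.

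For $x\in\operatorname{dom}(\varphi_y)$ and $u=h_E(x)+y$ we have
$$\begin{aligned}\varphi_y(x)+\Delta(\lambda)-\langle p,x\rangle={}&\big[g_E(u)+g_E^*(\lambda)-\langle\lambda,u\rangle\big]\\&+\big[(f+(\lambda h_E))(x)+(f+(\lambda h_E))^*(p)-\langle p,x\rangle\big].\end{aligned}$$
By (3.2), $p\in\partial\varphi_y(x)$ if and only if the left-hand side vanishes for some $\lambda$. Both brackets are non-negative, so this is (3.3). □

**Remark 3.4** If $\operatorname{dom}(f)$ is closed, the reduced data satisfy all standing hypotheses of [6]. By Theorem 3.3 there, (3.2) then says that $(f,g_E,h_E+y)$ satisfies $(CQ)$.

Stronger semicontinuity properties are not inherited. Take $X=Y=\ell^2$, $K=\ell^2_+$, $a=(2^{-n})_n$, $f=\delta_K$, $g=\delta_{a-K}$, $h=\operatorname{id}$ and $b=x_0=0$, where $\delta$ denotes the indicator function. Then $E=\{u:\sup_n2^n|u_n|<\infty\}$, and $\operatorname{dom}(h_E)=K\cap E$ is not closed. So $(\lambda h_E)$ is not lower-semicontinuous when $\lambda$ is a coordinate functional.

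By itself Proposition 3.3 may say little, since $E_b$ varies with $b$ and may be $\{0\}$. We show next that one large space serves almost all perturbations.

## 4 Conjugate and subdifferential under random perturbations

From here on $X$ and $Y$ are separable Fréchet spaces and $\xi$ is an admissible noise. We assume that
$$\mathbb P(\tau\xi\in D)>0\quad\text{for some }\tau>0.\tag{4.1}$$
If (4.1) fails, the problem is almost surely infeasible at every noise level.

**Proposition 4.1** *There are $b\in D\cap F$ and $\sigma_c\in(0,+\infty]$ such that, with $E=E_b$ and $I$ as in Section 3,*

(a) *$F\subseteq E$ and $\mathbb P(\xi\in E)=1$;*

(b) *$\mathbb P(\sigma\xi\in D\setminus I)=0$ for $0<\sigma<\sigma_c$, and $\mathbb P(\sigma\xi\in D)=0$ for $\sigma>\sigma_c$.*

*Proof.* (a) The set
$$D^\circ=\{y\in D: \text{for each } i \text{ there is a rational }\varepsilon>0\text{ with }y\pm\varepsilon e_i\in D\}$$
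is convex and analytic. Fix $i$ and condition on all $\xi_j$ with $j\ne i$. The values of $\xi_i$ for which $\tau\xi\in D$ form an interval, whose endpoints have probability zero. Hence $\mathbb P(\tau\xi\in D^\circ)=\mathbb P(\tau\xi\in D)>0$.

By Lévy's zero-one law, $\mathbb P(\tau\xi\in D^\circ\mid\xi_1,\dots,\xi_n)$ tends to $1$ almost surely on the event $\{\tau\xi\in D^\circ\}$. By independence there are therefore $n$ and $b\in J_n(\mathbb R^n)$ with
$$\mathbb P(b+\tau\xi^{>n}\in D^\circ)>\tfrac12 .$$
Since $\xi^{>n}$ is symmetric, both points $b\pm\tau\xi^{>n}$ lie in $D^\circ$ with positive probability. This has two consequences. First, $b\in D^\circ$ by convexity, so $b\in F\subseteq E_b=E$. Second, $\mathbb P(\xi^{>n}\in E)>0$.

The set $E$ is analytic. As $F\subseteq E$, the events $\{\xi\in E\}$ and $\{\xi^{>k}\in E\}$ coincide for every $k$. Kolmogorov's zero-one law gives $\mathbb P(\xi\in E)=1$.

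(b) The gauge $q(u)=\inf\{t>0:b+u/t\in D\}$ is finite and sublinear on $E$, and its strict sublevel sets are analytic. For $y\in E$,
$$y\in D\ \Longrightarrow\ q(y-b)\le1,\qquad\qquad y\in I\iff q(y-b)<1 .$$
Put $t_0=\inf_{u\in F}q(\xi+u)$. The function $q$ is continuous on finite dimensional subspaces, so the infimum may be taken over rational combinations of the $e_i$, and it is measurable. It does not change when $\xi$ is replaced by $\xi^{>k}$. Hence $t_0$ is almost surely a finite constant. Let $\sigma_c=1/t_0$. Since $b\in F$, almost surely
$$\inf_{u\in F}q(\sigma\xi-b+u)=\sigma t_0 .\tag{4.2}$$
For $\sigma>\sigma_c$ this gives $q(\sigma\xi-b)>1$, so $\sigma\xi\notin D$.

Let $\sigma<\sigma_c$ and $\eta=\sigma\xi-b$. It remains to show that $\mathbb P(q(\eta)=1)=0$. The set where a finite convex function of one variable equals $1$ has at most two non-interior points. Conditioning as in (a), we find that almost surely on $\{q(\eta)=1\}$ there are $\varepsilon_i>0$ with
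$$q(\eta\pm\varepsilon_ie_i)=1\quad\text{for all }i .$$
For such $\eta$ the convex set $\{u\in F:q(\eta+u)\le1\}$ is absorbing in $F$. By (4.2) there is $u\in F$ with $q(\eta+u)<1$, and $q(\eta-\varepsilon u)\le1$ for small $\varepsilon>0$. Convexity now gives $q(\eta)<1$, a contradiction. □

Combining Lemma 3.1 with Propositions 3.2, 3.3 and 4.1, we arrive at the main result.

**Theorem 4.2** *Let $X$ and $Y$ be separable Fréchet spaces and let $\xi$ be an admissible noise satisfying (4.1). There are a Fréchet space $E$ continuously embedded in $Y$, reduced data $K_E,g_E,h_E$ and a number $\sigma_c\in(0,+\infty]$, all non-random and independent of $\sigma$, with the following properties.*

(a) *$E$ contains every $e_i$ and almost surely contains $\xi$. It is a Banach space if $X$ and $Y$ are. For all $y\in E$ one has $f+g\circ(h+y)=f+g_E\circ(h_E+y)$.*

(b) *If $0<\sigma<\sigma_c$, then almost surely $y=\sigma\xi$ is either infeasible or satisfies*
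$$y\in\operatorname{int}_E\big[\operatorname{dom}(g_E)-h_E(\operatorname{dom}(h_E))\big].$$
*In the second case the conjugate formula (3.2) holds for all $p\in X^*$ and the subdifferential formula (3.3) holds for all $x\in\operatorname{dom}(\varphi_y)$.*

(c) *If $\sigma>\sigma_c$, then $\sigma\xi$ is almost surely infeasible.*

**Remark 4.3** The exceptional null set in (b) depends neither on $p$ nor on $x$. Moreover, for $y\in I$ one has $b-y\in Q_b$ and $y-b\in Q_y$, hence $Q_y=Q_b$ and $E_y=E$. So below the critical level almost all feasible problems have the same facial reduction.

**Remark 4.4** Every problem satisfies (4.1) for a rich Gaussian noise, after an arbitrarily small shift of a given feasible point $Tm_0$. Let $(m_i)$ be dense in $M$. Choose $t_i>0$ so small that $\sum t_i\le1/2$ and $\sum t_i(m_i-m_0)$ converges absolutely. Put $d_i=t_iT(m_i-m_0)$, $\bar y=Tm_0+\sum d_i$ and $e_i=d_i/i$.

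As $M$ is closed and convex, $\bar y+\sum s_id_i\in D$ whenever all $|s_i|\le1$. Thus $\mathbb P(\bar y+\sigma\xi\in D)\to1$ as $\sigma\downarrow0$. The $e_i$ span a dense subspace of $\operatorname{span}(D-D)$, which is dense in $Y$ when $K-K$ is.

The next examples show that the restrictions in Theorem 4.2 cannot be removed.

**Example 4.5** Let $X=\mathbb R$, $Y=\ell^2$, $K=\ell^2_+$, $a=(2^{-n})_n$ and
$$f(x)=-x,\qquad g=\delta_{-K},\qquad h(x)=(x^2-1)a .$$
Let $\xi=(2^{-n}\xi_n)_n$ with independent $\xi_n$ uniform on $[-1,1]$. Almost surely $\sup_n\xi_n=1$ and the supremum is not attained. Here $E=\{u:\sup_n2^n|u_n|<\infty\}$ and $\sigma_c=1$.

For $\sigma\le1$ and $y=\sigma\xi$, the minimizer of $\varphi_y$ is $x=\sqrt{1-\sigma}$. All coordinates of $h(x)+y$ are negative, so $\partial g(h(x)+y)=\{0\}$ in $Y^*$. The subdifferential formula in $Y$ would give $0\in\{-1\}$. Thus this formula, and with it $(CQ)$ for the original data, fails almost surely at every level $\sigma\le 1$.

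At $\sigma=1$ the problem is almost surely feasible, and $v_0(ty)=-\sqrt{1-t}$ for $t\in[0,1]$. Hence there is no linear subspace containing $y$ on which $v_0$ has a subgradient at $y$. The critical level must therefore be excluded.

The same happens with positive probability for Gaussian noise. Replace $\xi_n$ by $G_n/\beta_n$, with independent standard normal $G_n$ and $\beta_n^2=2\log\big((n+2)\log^2(n+2)\big)$. Then $\limsup G_n/\beta_n=1$ almost surely, and $\mathbb P(G_n<\beta_n\text{ for all }n)>0$.

**Example 4.6** It is not enough to refine the topology of $Y$. Keep $X$, $Y$, $K$ and the uniform noise above. Let $f=0$, $h=0$ and $g(y)=\sum_n\max\{y_n,-2^{1-n}\}$, so that $v_0=g$. At $y=\sigma\xi$ with $\sigma\le1$, the derivative of $g$ in the direction $(-1/n)_n$ is $-\infty$. So no linear functional on $Y$, continuous or not, is a subgradient. Here $E=\ell^1$, and the multiplier is $u\mapsto\sum u_n$.

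**Example 4.7** Any non-empty closed convex set $D$ arises from $f=0$, $h=0$, $K=\{0\}$ and $g=\delta_D$. In each of the following cases $D$ is a cone, and at no level $\sigma$ is almost every feasible $y$ interior to $D\cap E$ for one subspace $E$ of full measure.

- *Without symmetry.* Let $D=\ell^2_+$ and $\xi=(2^{-n}\xi_n)_n$, with independent $\xi_n$ uniform on $[0,1]$. Interiority implies $E\subseteq E_y=\{u:\sup_n|u_n|/y_n<\infty\}$. For almost every $y$ the latter space has measure zero.
- *With atoms.* Let $D=\{y\in\mathbb R^2:y_1\ge|y_2|\}$ and let $\xi$ be uniform on $\{-1,1\}^2$.
- *Without independence.* Let $D$ be the Lorentz cone in $\mathbb R^3$ and let $\xi$ be uniform on the part of the boundary of $D\cup(-D)$ inside the unit ball.

## 5 Conjugate duality and the size of the multipliers

Within this section the noise is Gaussian, (4.1) holds, and $b$, $E$, $I$ are those of Proposition 4.1. The level $\sigma$ is now random and independent of $\xi$, with $\log\sigma$ uniform on $[\log\sigma_1,\log\sigma_2]$. We put
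$$y=\sigma\xi,\qquad L=\log(\sigma_2/\sigma_1)>0,\qquad \kappa=\sqrt{2/\pi},\qquad c_L=\kappa+L^{-1/2}.$$
Since $\sigma\ne\sigma_c$ almost surely, almost every feasible $y$ lies in $I$. With $|\cdot|$ the Euclidean norm, define for $\lambda\in E^*$ and $y\in D$
$$|\lambda|_\gamma=\Big(\sum_i\langle\lambda,e_i\rangle^2\Big)^{1/2},\qquad \rho(y)=\inf\{|a|:n\ge1,\ a\in\mathbb R^n,\ y+J_na\notin D\}.$$
Thus $\rho$ is the distance to infeasibility along $F$. For $\lambda\in Y^*$, the number $|\lambda|_\gamma$ is the standard deviation of $\langle\lambda,\xi\rangle$. On $E^*$ it is only a seminorm, since $F$ need not be dense in $E$.

Let $\psi\ge0$ be a continuous function on $\mathbb R$ with compact support, and let $\theta(t)=\int_{-\infty}^t\psi$.

**Lemma 5.1** *Let either $A=B=\kappa$, or $0<B\le\kappa$ and $A=\kappa+1/(4B)$. If $V:\mathbb R^n\to\mathbb R$ is convex and Lipschitz and $G$ is a standard Gaussian vector, then*
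$$\mathbb E\big[\psi(V(G))\,|\nabla V(G)|\big]\le A\,\mathbb E\,\theta(V(G))+B\,\mathbb E\big[\psi(V(G))\langle\nabla V(G),G\rangle\big].$$

*Proof.* Let $R(a)=\int_0^\infty e^{-as-s^2/2}\,ds$. We first show that
$$AR(a)+Ba\ge1\qquad(a\in\mathbb R).\tag{5.1}$$
From $e^{-as}\ge1-as$ we get $\kappa R(a)+\kappa a\ge1$. This settles the first choice of $(A,B)$, and also the second one for $a\le0$.

Integration gives $1/R(a)=a+\mu(a)$, where $\mu(a)$ is the mean of the probability density proportional to $e^{-as-s^2/2}$ on $(0,\infty)$. The derivative of $\mu$ is minus the variance of this density, and $\mu(0)=\kappa$. Hence $R(a)\ge1/(a+\kappa)$ for $a\ge0$. For the second choice and $a\ge0$, (5.1) now follows from $A+Ba(a+\kappa)\ge\kappa+1/(4B)+Ba^2\ge\kappa+a$.

The function $V$ is a pointwise limit of maxima of finitely many of its tangent affine functions. Their gradients are uniformly bounded and converge to $\nabla V$ almost everywhere ([18], Theorem 24.5). By dominated convergence we may assume that $V$ is such a maximum.

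For $t>\inf V$ the set $\{V\le t\}$ is a polyhedron with interior points and with boundary $\{V=t\}$. For each facet $\Gamma$ let $\nu_\Gamma$ be the outer unit normal, $a_\Gamma$ the value of $\langle\nu_\Gamma,\cdot\rangle$ on $\Gamma$, and $\omega_\Gamma$ the surface integral over $\Gamma$ of the density of $G$. The prisms $\Gamma+(0,\infty)\nu_\Gamma$ lie in $\{V>t\}$. They are pairwise disjoint, by uniqueness of the nearest point in the polyhedron, and they have Gaussian measure $\omega_\Gamma R(a_\Gamma)$. By (5.1),
$$\sum_\Gamma\omega_\Gamma(1-Ba_\Gamma)\le A\,\mathbb P(V(G)>t).$$
Multiply by $\psi(t)$ and integrate over $t>\inf V$. By the coarea formula the left-hand side becomes $\mathbb E[\psi(V(G))(|\nabla V(G)|-B\langle\nabla V(G),G\rangle)]$. The right-hand side is at most $A\,\mathbb E\,\theta(V(G))$. □

The last term in the lemma is a derivative with respect to the noise level. Averaging over the level therefore bounds it independently of $n$.

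**Proposition 5.2** *Let $v:E\to\mathbb R\cup\{+\infty\}$ be convex with domain $D\cap E$. Assume that $v$ is bounded above on $b+S_U$ for some $U$ and that its strict sublevel sets are analytic in $Y$. Then, almost surely on $\{y\in D\}$, the set $\partial v(y)$ is non-empty and all its elements $\lambda$ agree on $F$. For all real $\alpha<\beta$,*
$$\mathbb E\big[\sigma|\lambda|_\gamma\,\mathbf 1_{\{\alpha\le v(y)\le\beta\}}\big]\le c_L(\beta-\alpha).$$

*Proof. Step 1: Lipschitz approximation.* Let $N$ be the gauge of $S_U$. It is a seminorm on $E$ with analytic strict sublevel sets, so $\mathbb EN(\xi)<\infty$ by Fernique's theorem. For $k\in\mathbb N$ put
$$v^k(u)=\inf_{u'\in E}[v(u')+kN(u-u')]\qquad(u\in E).$$
Its strict sublevel sets are countable unions of sets $\{v<t_1\}+\{N<t_2\}$, hence analytic.

If $u\in I$, then $v$ is bounded above on $u+tS_U$ for some $t>0$, as in Proposition 3.3. Thus $\partial v(u)\neq\emptyset$, and for large $k$ all its elements are dominated by $kN$. It follows that
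$$v^k(u)=v(u)\quad\text{and}\quad\partial v(u)\subseteq\partial v^k(u)\qquad\text{for all large }k.\tag{5.2}$$
The case $u=b$ shows that, for large $k$, $v^k$ is finite, convex and $k$-Lipschitz with respect to $N$. We consider only such $k$.

A convex function of one variable has at most countably many points of non-differentiability. So, at every fixed level, the derivatives $\partial_iv^k(y)$ along all $e_i$ exist almost surely. By (5.2), almost surely on $\{y\in D\}$, each $\lambda\in\partial v(y)$ satisfies $\langle\lambda,e_i\rangle=\partial_iv^k(y)$ for all $i$ and all large $k$. This proves the first assertion.

Write $|\nabla v^k|=(\sum_i(\partial_iv^k)^2)^{1/2}$. We claim that
$$\mathbb E\big[\sigma\,\psi(v^k(y))\,|\nabla v^k(y)|\big]\le c_L\int\psi .\tag{5.3}$$
The proposition follows from (5.3) by Fatou's lemma as $k\to\infty$, on choosing $\psi\ge\mathbf 1_{[\alpha,\beta]}$ with $\int\psi$ arbitrarily close to $\beta-\alpha$.

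*Step 2: finitely many coordinates.* Fix $k$ and $n$, put $G=(\xi_1,\dots,\xi_n)$ and define
$$V_n(s,a)=\mathbb E\,v^k(J_na+s\xi^{>n})\qquad(s\in\mathbb R,\ a\in\mathbb R^n).$$
This function is convex and Lipschitz. It is even in $s$, hence non-decreasing in $s\ge0$. For $s>0$ put
$$W_n(s)=V_n(s,sG),\qquad H_n(s)=(\nabla_aV_n)(s,sG),\qquad\Theta_n(s)=\mathbb E\,\theta(W_n(s)).$$
For each $s$ the gradient $H_n(s)$ exists almost surely. The function $W_n$ is convex and has an integrable Lipschitz constant, so $\Theta_n$ is Lipschitz.

For $s'>s$ we have $W_n(s')\ge V_n(s,s'G)$. Hence the right derivative of $W_n$ at $s$ is at least $\langle H_n(s),G\rangle$. Applying Lemma 5.1 to $V(a)=V_n(s,sa)$, we obtain
$$s\,\mathbb E\big[\psi(W_n(s))\,|H_n(s)|\big]\le A\,\Theta_n(s)+Bs\,\Theta_n'(s+).$$
We integrate against the law $ds/(Ls)$ of $\sigma$ on $[\sigma_1,\sigma_2]$. Since $0\le\Theta_n\le\int\psi$, this gives
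$$\mathbb E\big[\sigma\,\psi(W_n(\sigma))\,|H_n(\sigma)|\big]\le\Big(A+\frac BL\Big)\int\psi .\tag{5.4}$$
If $L\le4\kappa^2$, take $B=\sqrt L/2$ and $A=\kappa+1/(4B)$. Otherwise take $A=B=\kappa$. In both cases $A+B/L\le c_L$.

*Step 3: passage to the limit.* For fixed $s$, $W_n(s)$ is the conditional expectation of $v^k(s\xi)$ given $\xi_1,\dots,\xi_n$. The difference quotients of $v^k$ along $e_i$ are bounded by $kN(e_i)$. So for $i\le n$ the $i$-th coordinate of $H_n(s)$ is the conditional expectation of $\partial_iv^k(s\xi)$. By martingale convergence, almost surely
$$W_n(s)\to v^k(s\xi)\qquad\text{and}\qquad\liminf_n|H_n(s)|\ge|\nabla v^k(s\xi)| .$$
Fatou's lemma turns (5.4) into (5.3). □

By Proposition 3.3, $v_p$ is either finite on all of $I$ or equal to $-\infty$ there. Only the first case is of interest for duality.

**Theorem 5.3** *Let $X$ and $Y$ be separable Fréchet spaces, $\xi$ a Gaussian noise satisfying (4.1), and $y=\sigma\xi$ with $\sigma$ log-uniform as above.*

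(a) *For every $r>0$,*
$$\mathbb E\big[\sigma\,\mathbf 1_{\{y\in D,\ \rho(y)<r\}}\big]\le\Big(\sqrt{2/\pi}+L^{-1/2}\Big)\,r .$$

(b) *Fix $p\in X^*$ such that $v_p$ is finite on $I$. Almost surely on $\{y\in D\}$, all minimizers $\lambda$ in (3.2) agree on $F$. For all real $\alpha<\beta$,*
$$\mathbb E\big[\sigma|\lambda|_\gamma\,\mathbf 1_{\{\alpha\le v_p(y)\le\beta\}}\big]\le\Big(\sqrt{2/\pi}+L^{-1/2}\Big)(\beta-\alpha).$$

(c) *For $p$ and $\lambda$ as in (b), the following holds almost surely on $\{y\in D\}$. If a sequence $(\lambda_j)$ in $K^*\subseteq Y^*$ satisfies*
$$\langle\lambda_j,y\rangle-g^*(\lambda_j)-(f+(\lambda_jh))^*(p)\to v_p(y),$$
*then $|\lambda_j-\lambda|_\gamma\to0$.*

*Proof.* (a) For $u\in D$ let $\rho_n(u)=\inf\{|a|:a\in\mathbb R^n,\ u+J_na\notin D\}$. These functions are concave and decrease to $\rho$. By convexity, $\rho_n(u)>t\ge0$ holds exactly when, for some rational $t'>t$, one has $u+J_na\in D$ for all rational $a$ with $|a|<t'$. So Proposition 5.2 applies to the function $v$ equal to $-\min\{\rho_n,r\}$ on $D\cap E$.

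Let $y\in I$ and $\rho_n(y)<r$. The origin is interior to the convex set $\{a\in\mathbb R^n:y+J_na\in D\}$. If the unit vector $a$ points to a nearest boundary point, then $v(y+tJ_na)\ge v(y)+t$ for small $t>0$. Hence $v$ has a subgradient $\lambda$ at $y$ with $|\lambda|_\gamma\ge\langle\lambda,J_na\rangle\ge1$. Proposition 5.2 with $[\alpha,\beta]=[-r,0]$ gives the assertion for $\rho_n$. Now let $n\to\infty$.

(b) Apply Propositions 3.3 and 5.2 to $v_p|_E$.

(c) Fix $y\in I$ at which the minimizers agree on $F$. The computation (3.4), carried out in $Y$, gives numbers $\varepsilon_j\to0$ such that for large $j$
$$\langle\lambda_j,u\rangle\le v_p(y+u)-v_p(y)+\varepsilon_j\qquad(u\in E).$$
Take $u=\pm te_i$, let $j\to\infty$ and then $t\downarrow0$. This gives $\langle\lambda_j,e_i\rangle\to\langle\lambda,e_i\rangle$ for each $i$.

Since $v_p$ is bounded above near $y$ in $E$, the same inequality shows that $(\lambda_j)$ is pointwise bounded on $E$, which has full Gaussian measure. By Sudakov's theorem the vectors $(\langle\lambda_j,e_i\rangle)_i$ form a relatively compact subset of $\ell^2$. So their coordinatewise convergence is convergence in norm. □

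Part (c) concerns the usual dual problem of [6]. Whenever it has no duality gap, all its maximizing sequences converge in $|\cdot|_\gamma$ to the same limit, even if it has no solution.

**Example 5.4** The constant $c_L$ in (a) and (b) is optimal up to the factor $25$ for every $L$, and it is asymptotically exact as $L\to\infty$. To see this, take $f=0$, $h=0$, $K=\{0\}$, $p=0$, $Y=\mathbb R^n$, standard Gaussian noise and $\sigma_1=1$. Then $v_0=g$.

For $n=1$ and $g=|\cdot|$ we have $|\lambda|_\gamma=1$, and $\beta^{-1}\mathbb E[\sigma\mathbf 1_{\{|y|\le\beta\}}]\to\kappa$ as $\beta\downarrow0$. So no constant below $\kappa$ is possible in (b).

Next let $L\le1$ and $a=L^{-1/2}$. With $\Psi(t)=\mathbb P(\xi_1>t)$, take $n=\lceil1/\Psi(a)\rceil$ and $g(y)=\max_iy_i$. Again $|\lambda|_\gamma=1$ almost surely. Since $\Psi(a+s)\le e^{-as}\Psi(a)$ for $s\ge0$,
$$\mathbb P\big(a\le\max_i\xi_i\le a+2/a\big)\ge1-e^{-1}-2e^{-2}>\tfrac13 .$$
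On this event $g(y)$ lies in $[\alpha,\beta]=[a,e^L(a+2/a)]$, an interval of length less than $8\sqrt L$. So the constant in (b) is at least $1/(24\sqrt L)$. The sets $D=[-r,r]$ and $D=\{y:\max_iy_i\le\beta\}$ give the same two lower bounds in (a).

Finally, the same computation with $\sigma=1$ and $a\to\infty$ shows that no finite constant exists for a fixed noise level.

## 6 Special cases

### 6.1 The case $g=\delta_{-K}$

Here the problem is to minimize $f(x)$ subject to $h(x)+y\in-K$. Both $0$ and $2z_0$ belong to $\operatorname{dom}(g)$, so $\pm z_0\in Q_b$ and $w_0=z_0-b\in E$. Hence $g_E^*(\lambda)=-\langle\lambda,w_0\rangle$ for $\lambda\in K_E^*$, and Theorem 4.2 with $p=0$ takes the following form.

**Theorem 6.1** *Under the assumptions of Theorem 4.2, let $\sigma>0$, $\sigma\ne\sigma_c$. Almost surely $y=\sigma\xi$ is infeasible or*
$$\inf\{f(x):h(x)+y\in-K\}=\max_{\lambda\in K_E^*}\ \inf\{f(x)+\langle\lambda,h(x)+y\rangle:x\in\operatorname{dom}(f),\ h(x)\in E\}.$$

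No interior point of $K$ and no Slater point is assumed. If $Y=\mathbb R^m$ and the $e_i$ form the standard basis, then $E=Y$ and the multipliers are the ordinary ones. Since $c_{\log2}<2$, Theorem 5.3 gives the next statement.

**Theorem 6.2** *Let $X$ be a separable Fréchet space, $Y=\mathbb R^m$ and $0\le f\le1$ on $\operatorname{dom}(f)$. Let $y=\sigma G$, where $G$ is standard Gaussian and $\sigma$ is independent of $G$ and log-uniform on $[s,2s]$. Almost surely the problem is infeasible or has exactly one Lagrange multiplier $\lambda$. Moreover, for every $m$, $K$, $h$ and $r>0$,*
$$\mathbb E\big[\,|\lambda|\,\mathbf 1_{\{y\in D\}}\big]\le\frac2s,\qquad\mathbb P\big(y\in D,\ \operatorname{dist}(y,\mathbb R^m\setminus D)<r\big)\le\frac{2r}{s}.$$

### 6.2 The case $h=\operatorname{id}_X$

Let $Y=X$ and $K=\{0\}$, so that $D=\operatorname{dom}(g)-\operatorname{dom}(f)$ and $w_0=x_0$. Put $f_E(u)=f(x_0+u)$ for $u\in E$. Then $(f+(\lambda h_E))^*(p)=\langle p,x_0\rangle+f_E^*(p|_E-\lambda)$, and Theorem 4.2 yields Fenchel duality and the sum rule.

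**Theorem 6.3** *Under the assumptions of Theorem 4.2, let $\sigma>0$, $\sigma\ne\sigma_c$. For almost every feasible $y=\sigma\xi$,*
$$\inf_{x\in X}[f(x)+g(x+y)]=\max_{\lambda\in E^*}\{\langle\lambda,y\rangle-f_E^*(-\lambda)-g_E^*(\lambda)\},$$
*and for every $x\in\operatorname{dom}(f)\cap(\operatorname{dom}(g)-y)$,*
$$\partial\big(f+g(\cdot+y)\big)(x)=\{p\in X^*:p|_E\in\partial f_E(x-x_0)+\partial g_E(x-x_0+y)\}.$$

## References

[1] A. Araujo and P. K. Monteiro, Generic non-existence of equilibria in finance models, J. Math. Econom. **20**, 489–499 (1991).

[2] K. Ball, The reverse isoperimetric problem for Gaussian measure, Discrete Comput. Geom. **10**, 411–420 (1993).

[3] V. I. Bogachev, Gaussian measures (American Mathematical Society, Providence, 1998).

[4] J. M. Borwein and A. S. Lewis, Partially finite convex programming, Part I: Quasi relative interiors and duality theory, Math. Program. **57**, 15–48 (1992).

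[5] J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl. **83**, 495–530 (1981).

[6] R. I. Boţ, S.-M. Grad and G. Wanka, A new constraint qualification for the formula of the subdifferential of composed convex functions in infinite dimensional spaces, Math. Nachr. **281**, 1088–1107 (2008).

[7] R. I. Boţ, S.-M. Grad and G. Wanka, Generalized Moreau–Rockafellar results for composed convex functions, Optimization **58**, 917–933 (2009).

[8] A. Brøndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. **16**, 605–611 (1965).

[9] V. Caselles, A. Lunardi, M. Miranda Jr. and M. Novaga, Perimeter of sublevel sets in infinite dimensional spaces, Adv. Calc. Var. **5**, 59–76 (2012).

[10] C. Combari, M. Laghdir and L. Thibault, Sous-différentiels de fonctions convexes composées, Ann. Sci. Math. Québec **18**, 119–148 (1994).

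[11] J. Dunagan, D. A. Spielman and S.-H. Teng, Smoothed analysis of condition numbers and complexity implications for linear programming, Math. Program. **126**, 315–350 (2011).

[12] J. Hoffmann-Jørgensen, L. A. Shepp and R. M. Dudley, On the lower tail of Gaussian seminorms, Ann. Probab. **7**, 319–342 (1979).

[13] A. S. Kechris, Classical descriptive set theory (Springer, New York, 1995).

[14] M. Ledoux and M. Talagrand, Probability in Banach spaces (Springer, Berlin, 1991).

[15] G. V. Livshyts, Some remarks about the maximal perimeter of convex sets with respect to probability measures, arXiv:1904.06814.

[16] S. Nadimpalli and C. Pascale, On the maximal Gaussian perimeter of convex sets, revisited, arXiv:2508.20079.

[17] F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, in: Geometric aspects of functional analysis, Lecture Notes in Math. **1807** (Springer, Berlin, 2003), pp. 169–187.

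[18] R. T. Rockafellar, Convex analysis (Princeton University Press, Princeton, 1970).

[19] M. S. Scott, Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244.

[20] B. S. Tsirelson, The density of the distribution of the maximum of a Gaussian process, Theory Probab. Appl. **20**, 847–856 (1975).

[21] C. Zălinescu, Convex analysis in general vector spaces (World Scientific, Singapore, 2002).
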